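# Non-Gaussian Source–Noise Pairs with an Optimal Affine Zero-Delay Code Exist Exactly at Rational SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay transmission of a scalar source over a channel with independent additive noise, under an average power constraint and squared error. Source and noise have finite variance. We prove that a non-Gaussian pair for which an affine code is globally optimal exists if and only if the signal-to-noise ratio (SNR) is rational. The matching condition, which has been stated in the literature to be sufficient for affine optimality, is not sufficient in general. It is sufficient for symmetric pairs whose density ratio to a Gaussian pair is close to one in $C^2$. Two applications follow. For a non-Gaussian source at irrational SNR, one code with shared randomness has a smaller worst-case cost than affine coding against a power-limited jammer independent of the source. In sensor scheduling with a sign side channel, piecewise affine coding is never optimal for a threshold policy when the source has a density and is unbounded in both directions. For a uniform source and uniform noise at unit SNR, a threshold policy with piecewise affine coding is optimal among all strategies.

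## I. Introduction

A wireless sensor that reports to a remote estimator or controller cannot wait to collect a block of measurements. Each measurement must be mapped to a channel input at once, with limited energy. The simplest map is affine. The designer therefore needs to know when affine coding loses nothing, either for a known channel noise or for the worst noise of a given power.

Imer and Başar [1], Lipsa and Martins [2], and Nayyar *et al.* [3] studied sensor scheduling over a noiseless link. Gao, Akyol and Başar [4], [5] added channel noise, which brings in the coding problem. For a Gaussian source and Gaussian noise, Goblick [6] showed that affine coding is optimal, and Başar [7] solved the corresponding jamming game. Gastpar *et al.* [8] determined when uncoded transmission attains the Shannon limit, which is a stronger requirement than optimality at zero delay. Akyol *et al.* [9] characterized linearity of the optimal estimator by a matching condition on characteristic functions. In [10], the same condition was stated to characterize optimality of affine codes. That statement underlies the jamming solution in [11] and the solution for a Laplace source with gamma noise in [4]. The adversarial version of the scheduling problem was left open in [4], and [5] takes affine coding as an assumption, citing its minimax property.

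This paper determines the SNRs at which affine coding can be optimal outside the Gaussian case: they are the rational numbers (Theorem 4). For necessity, we show that affine optimality forces symmetric laws with nearly Gaussian or lighter tails. For a non-Gaussian pair, the SNR is then a ratio of multiplicities of complex zeros (Theorem 2). For existence, we prove a quadratic stability estimate for Goblick's theorem and use it to show that suitable non-Gaussian perturbations keep the affine code exactly optimal (Theorem 3). We then treat jamming (Theorem 5) and scheduling (Theorems 6 and 7).

## II. Problem Formulation

### A. System Model

We use the model of [4] with general distributions. The source $\{X_t\}$ and the noise $\{V_t\}$, $t=1,\dots,T$, are independent real i.i.d. sequences. The sensor sees $X_t$ and chooses $U_t\in\{0,1\}$. If $U_t=1$, the encoder sends $Y_t$, and the decoder receives $\tilde Y_t=Y_t+V_t$ and $S_t=\operatorname{sgn}X_t$. Otherwise the decoder learns only that $U_t=0$. The power constraint is $\mathbb E[Y_t^2\mid U_t=1]\le P_T$.

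### B. Decision Strategies

The scheduling decision $U_t$, the channel input $Y_t$ and the estimate $\hat X_t$ are Borel functions of everything the respective decision maker has seen up to time $t$. A memoryless encoder–decoder pair is *piecewise affine* if both maps are affine for each value of $S_t$.

For a single channel use without scheduling or side channel, a *code* is any pair of Borel maps $g,h:\mathbb R\to\mathbb R$. Its distortion is
$$D(g,h)=\mathbb E\big(X-h(g(X)+V)\big)^2 .$$

### C. Assumptions on the Parameters

Throughout, $P_T>0$, and $X$ and $V$ have finite, positive variances. Densities are not assumed unless stated. Put
$$\gamma=\frac{P_T}{\sigma_V^2},\qquad a=\frac{\gamma}{1+\gamma},\qquad b=1-a .$$

When there is no scheduling, we shift and scale so that $\mathbb EX=\mathbb EV=0$ and $\sigma_X^2=P_T$. A further common scaling of $X$ and $V$ is still free. The best affine codes are then $(x,ay)$ and $(-x,-ay)$, with distortion $D_{\rm aff}=bP_T$.

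Write $Z=X+V$, and let $F_X,F_V$ denote characteristic functions. Define
$$\mathcal L(g,h)=D(g,h)+ab\,\mathbb E g(X)^2 .$$
For real $x,y$, expansion gives
$$\mathbb E\big(x-a(y+V)\big)^2+ab\,y^2=bx^2+a(y-x)^2+a^2\sigma_V^2. \tag{1}$$
Thus the best affine codes have $\mathcal L=\mathcal L_{\rm aff}:=bP_T+a^2\sigma_V^2$.

### D. Optimization Problems

*Problem 1 (coding).* Minimize $D(g,h)$ subject to $\mathbb Eg(X)^2\le P_T$. We say that *affine coding is optimal* if the infimum is $D_{\rm aff}$.

*Problem 2 (jamming).* A shared random key selects a code of power at most $P_T$. A jammer chooses the law of $V$ subject to $\mathbb EV^2\le N$, with $V$ independent of the source and the key. Minimize the worst-case expected distortion. Here $\gamma=P_T/N$. We say that *affine coding is minimax* if the infimum is $D_{\rm aff}$.

*Problem 3 (scheduling).* Given $c>0$, minimize $\mathbb E\sum_{t=1}^T[cU_t+(X_t-\hat X_t)^2]$ in the model of Section II-A.

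## III. Prior Work

We need the following form of the result in [9].

**Theorem 1 ([9]).** *$\mathbb E[X\mid Z]=aZ$ if and only if*
$$bF_X'F_V=aF_XF_V'\quad\text{on }\mathbb R. \tag{2}$$

Both conditions say that $\mathbb E[(bX-aV)e^{j\omega Z}]=0$ for all $\omega$. We call such a pair *matched*. Near $\omega=0$, equation (2) integrates to $F_X=F_V^\gamma$.

By (1), the encoder $x$ minimizes $\mathcal L$ for the decoder $ay$. Matching therefore makes each map a best response to the other. In [10], global optimality is deduced from a convexity assertion (Theorem 2 of the arXiv version), whose proof treats a pointwise infimum of convex functionals as convex. The next lemma shows that the deduction fails.

**Lemma 1.** *If affine coding is optimal, then $(X,V)$ is matched, and $F_X$ and $F_V$ are even near $0$.*

*Proof.* Both $(x,ay)$ and $(-x,-ay)$ are optimal, so both decoders are conditional means. Hence $(X,V)$ and $(-X,V)$ are matched, and $F_X(\omega)=F_V^\gamma(\omega)=F_X(-\omega)$ near $0$. ∎

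In particular, the exponential–gamma code in Lemma 3 of [4] is not optimal. Symmetry does not repair the claim: Theorem 2 below also excludes a Laplace source with Laplace noise.

Three further ideas come from earlier work. Lu and Li [12] showed affine policies to be suboptimal in part of the parameter range of Witsenhausen's Gaussian problem by sending a far tail of the state to a single point. Our Lemma 2 uses a variant of this device for arbitrary laws and a hard power constraint. Gaussian transforms with periodic factors, as in Theorem 4, were studied by Bobkov, Chistyakov and Götze [13]. Finally, we use two classical facts on entire characteristic functions [14]: a zero-free one of order at most two is Gaussian, by Hadamard's theorem, and an infinitely divisible one has no zeros.

## IV. Main Results

We first show that affine optimality requires the tails of the source to be much lighter than those of the channel output.

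**Lemma 2.** *Suppose affine coding is optimal. For every $\theta\in(1,a^{-1/2})$ and $K>0$ there is $L_0>0$ such that*
$$K\,\mathbb P(|X|\ge L)\le \mathbb P(|Z|\ge\theta L)\qquad(L\ge L_0).$$

*Proof.* Fix $\theta'\in(\theta,a^{-1/2})$ and a positive integer $k$. Define $\delta>0$ by $3\delta^2=b(1-a\theta'^2)$. Let $A=\{L\le X<(1+\delta)L\}$, $\pi=\mathbb P(A)$ and $X^-=\max(-X,0)$. We claim that for all large $L$,
$$\delta^2\pi\le \frac2k\,\mathbb E\big[1+X^-;\ \theta L\le Z<\theta' L\big]. \tag{3}$$

Assume $\pi>0$. Split $[\theta L,\theta'L)$ into $k$ intervals of length $4\eta L$, where $\eta=(\theta'-\theta)/(4k)$. Choose one, $I$, that contributes at most a fraction $1/k$ of the expectation in (3). Let $M$ be its midpoint and $B=[M-\eta L,M+\eta L]$.

Fix $x_0$ with $s:=\mathbb E[X^2;|X|\le x_0]>0$. For $L>\max(x_0,1)$, define
$$g(x)=\begin{cases}M,&L\le x<(1+\delta)L,\\(1+\tau)x,&|x|\le x_0,\\x,&\text{otherwise,}\end{cases}\qquad h(y)=\begin{cases}L,&y\in B,\\ ay,&y\notin B.\end{cases}$$
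The power equals $P_T$ when $(2\tau+\tau^2)s=\mathbb E[X^2-M^2;A]$. Finite variance gives $\pi L^2\to0$, so for large $L$ this equation has a solution $\tau=O(\pi L^2)$. Optimality then gives $\mathcal L(g,h)-\mathcal L_{\rm aff}\ge0$. We bound this difference on $A$ and on its complement.

On $A$, the squared error is at most $\delta^2L^2$ if $|V|\le\eta L$. Otherwise it is at most a constant, independent of $L$, times $V^2$. By (1), the contribution of $A$ is at most
$$\pi\big[(\delta^2+ab\theta'^2-b)L^2+O(1)\big]=-\pi L^2\big(2\delta^2-o(1)\big).$$

Off $A$, the channel output differs from $Z$ by at most $|\tau|x_0$. For large $L$ it lies in $B$ only if $Z\in I$. For $y\in B$ we have $0<ay<L$, so
$$(x-L)^2-(x-ay)^2=(L-ay)(L+ay-2x)\le2L^2(1+x^-).$$
By (1), the complement of $A$ contributes at most
$$a\tau^2s+2L^2\,\mathbb E[1+X^-;Z\in I].$$
Since $\tau^2=o(\pi L^2)$, adding the two contributions proves (3).

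Now sum (3) over the levels $(1+\delta)^iL$, $i\ge0$. Each value of $Z$ lies in at most $k_0$ of the corresponding windows, where $k_0$ does not depend on $k$ or $L$. Hence
$$\delta^2\,\mathbb P(X\ge L)\le \frac{2k_0}{k}\,\mathbb E[1+X^-;Z\ge\theta L].$$
By independence,
$$\mathbb E[X^-;Z\ge z]\le\mathbb E[X^-]\,\mathbb P(V\ge z)\le\frac{\mathbb E[X^-]}{\mathbb P(X\ge0)}\,\mathbb P(Z\ge z).$$
Taking $k$ large gives the bound for the right tails. Apply it also to $(-X,-V)$ and add. ∎

**Theorem 2.** *Suppose affine coding is optimal in Problem 1. Then:*

1. *$X$ and $V$ are matched and symmetric, and $\mathbb Ee^{|X|^r}$ and $\mathbb Ee^{|V|^r}$ are finite for every $0<r<2$.*
2. *Either both are Gaussian, or neither is infinitely divisible and $\gamma$ is rational. In the latter case the entire function $F_X$ has a zero, and $\gamma=m_X/m_V$, where $m_X,m_V$ are the multiplicities of $F_X,F_V$ at any such zero.*

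*Proof.* Fix $\theta\in(1,a^{-1/2})$, and scale so that $\mathbb P(|X|\le1)\ge1/2$.

*Step 1: exponential moments.* For $t\ge0$ and $R>0$, put
$$e_t(x)=\exp(t\min(|x|,R)),\qquad \mu(t)=\mathbb E e_t(Z).$$
The function $e_t$ is even and satisfies $e_t(x+v)\le e_t(x)e_t(v)$. Matching, which holds by Lemma 1, gives
$$a\,\mathbb E[|Z|e_t(Z)]=\mathbb E[X\operatorname{sgn}(Z)e_t(Z)]\le\mathbb E[|X|e_t(X)]\,\mathbb Ee_t(V).$$
Integrating $e_t(V)\le e_t(Z)e_t(X)$ over $\{|X|\le1\}$ gives $\mathbb Ee_t(V)\le2e^t\mu(t)$. Therefore
$$\mu'(t)\le\mathbb E[|Z|e_t(Z)]\le\frac{2e^t}{a}\,\mu(t)\,\mathbb E[|X|e_t(X)]. \tag{4}$$

Apply Lemma 2 with $K=24/a$. Since $xe_t(x)$ increases on $[0,\infty)$, integrating the tail bound gives, for $t\le1$,
$$\mathbb E[|X|e_t(X)]\le L_0e^{L_0}+\frac a{24}\,\mathbb E[|Z|e_t(Z)].$$
These expectations are finite because $e_t$ is bounded. As long as $t\le1$ and $\mu(t)\le2$, substitution in (4) gives $\mu'(t)\le24L_0e^{L_0}/a$. Since $\mu(0)=1$, we have $\mu(t_0)\le2$ for some $t_0>0$ independent of $R$. Letting $R\to\infty$ shows that
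$$t^*:=\sup\{t:\mathbb Ee^{t|Z|}<\infty\}>0 .$$

For $t<\theta t^*$, Lemma 2 gives $\mathbb E[|X|e^{t|X|}]<\infty$. Then (4) bounds $\mu'/\mu$ on $[0,t]$ uniformly in $R$, so $\mathbb Ee^{t|Z|}<\infty$. Thus $t^*\ge\theta t^*$, which forces $t^*=\infty$.

Consequently $F_X$ and $F_V$ are entire. Equation (2) holds on $\mathbb C$, and Lemma 1 shows that $X$ and $V$ are symmetric.

*Step 2: growth.* Let $\Lambda(t)=\log\mathbb Ee^{tX}\ge0$. By (2),
$$\log\mathbb Ee^{tV}=\Lambda(t)/\gamma,\qquad\log\mathbb Ee^{tZ}=\Lambda(t)/a .$$
Lemma 2 with $K=1$ gives, for $t\ge0$,
$$e^{\Lambda(\theta t)}\le e^{\theta L_0t}+\mathbb Ee^{t|Z|}\le e^{\theta L_0t}+2e^{\Lambda(t)/a}.$$
Hence $\Lambda(\theta t)\le\Lambda(t)/a+\theta L_0t+\log3$. Since $a\theta<1$, iteration shows that $a^i\Lambda(\theta^i)$ is bounded in $i$. By monotonicity,
$$\Lambda(t)=O(t^\rho)\quad(t\to\infty),\qquad\rho=\frac{\log(1/a)}{\log\theta}.$$
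As $\theta\uparrow a^{-1/2}$, we have $\rho\downarrow2$. Chernoff's bound now completes part 1. Also $|F_X(\omega)|\le e^{\Lambda(|\operatorname{Im}\omega|)}$, so $F_X$ has order at most two.

*Step 3: zeros.* If $F_X$ has no zeros, then $X$ is Gaussian, and so is $V$. Otherwise, take residues in $bF_X'/F_X=aF_V'/F_V$ at a zero of $F_X$. This gives $bm_X=am_V$. Thus $m_V\ge1$ and $\gamma=m_X/m_V$. Both functions have a zero, so neither law is infinitely divisible. ∎

We now turn to existence. Let $n_s$ and $N_s$ be the centered Gaussian density and measure of variance $s$. Norms are $L^2$ norms for Lebesgue measure. Put
$$f_{s,t}(z)=\sqrt{n_s(z-t)}-\sqrt{n_s(z)} .$$
Call a Borel set *$\delta$-thin* if it meets every interval $[k,k+1)$, $k\in\mathbb Z$, in Lebesgue measure at most $\delta$.

**Lemma 3.** *Let $0<s\le1$ and $0<\delta<1$.*

1. *$\|f_{s,t}\|^2$ is comparable to $\min(t^2,1)$. For every $\delta$-thin $E$ and every $z_0$,*
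$$\int_Ef_{s,t}(z-z_0)^2\,dz\le C\delta\|f_{s,t}\|^2 .$$
*The constants depend only on $s$.*
2. *There is $\kappa>0$ such that every Borel set $A$ with $N_s(A)\le\kappa$ contains a $\delta$-thin set $E$ with $N_s(A\setminus E)\le\delta N_s(A)$.*

*Proof.* We have $\|f_{s,t}\|^2=2-2e^{-t^2/(8s)}$ and $\|f_{s,t}'\|\le C\min(|t|,1)$. On a unit interval $I$, every smooth $f$ satisfies $\sup_If^2\le2\int_I(f^2+f'^2)$. Summing over the intervals proves part 1.

For part 2, in each $I=[k,k+1)$ keep the part of $A\cap I$ nearest the origin that has Lebesgue measure $\min(\delta,|A\cap I|)$. Let $E$ be the union of these parts. If $\kappa$ is small, nothing is discarded in the finitely many intervals within distance $\delta^{-2}$ of the origin.

In any other interval where something is discarded, let $z$ be the cut point. The retained Gaussian mass is at least $\delta n_s(z)$. The discarded mass is at most $n_s(z)/|z|\le\delta^2n_s(z)$. Summing proves the claim. ∎

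To a code $(g,h)$ we attach two densities on the plane, one for each map:
$$Q_g(x,y)=n_a(x)\,n_b(y-g(x)),\qquad R_h(x,y)=n_1(y)\,n_{ab}(x-h(y)).$$
For the code $(x,ay)$ they are the same Gaussian density $G$. Put $\varphi(x)=g(x)-x$ and $\psi(y)=h(y)-ay$, and define
$$H=\big\|\sqrt{Q_g}-\sqrt{R_h}\big\|,\qquad d^2=\int\big[\min(\varphi^2,1)+\min(\psi^2,1)\big]G .$$

The *mirror image* $(-g(x),h(-y))$ has the same $H$. Call a code *oriented* if its $d$ is no larger than that of its mirror image. In the next two proofs, $C$ denotes constants that depend only on $a$.

**Lemma 4.** *There is $c_0=c_0(a)>0$ such that $H^2\ge c_0d^2$ for every oriented code.*

*Proof.* Suppose that $H/d\to0$ along a sequence of oriented codes $(g_i,h_i)$. Since $d^2\le2$, also $H\to0$.

*Step 1: $d\to0$ along a subsequence.* The functions $\sqrt{Q_{g_i}}$ are uniformly tight in $x$ and $L^2$-equicontinuous under translations in $y$. The functions $\sqrt{R_{h_i}}$ have the same properties with $x$ and $y$ exchanged. Their difference tends to zero, so each sequence has all four properties. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$.

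Along a further subsequence, almost every slice of these functions converges in $L^2(\mathbb R)$. The slices are translates of a fixed Gaussian profile. Hence $g_i\to g$ and $h_i\to h$ almost everywhere, with finite limits, and $Q_g=R_h$ almost everywhere. Taking logarithms,
$$\frac{x^2}a+\frac{(y-g(x))^2}{b}=y^2+\frac{(x-h(y))^2}{ab}.$$
Subtracting this identity at two suitable values of $y$ shows that $g$ is affine almost everywhere. The $y$-marginal is $n_1$, so $g(x)=\pm x$, and then $h(y)=\pm ay$ with the same sign. Dominated convergence and orientation give $d\to0$.

Now drop the index and put
$$u=\sqrt{Q_g}-\sqrt G=\sqrt{n_a(x)}\,f_{b,\varphi(x)}(y-x),$$
$$r=\sqrt{R_h}-\sqrt G=\sqrt{n_1(y)}\,f_{ab,\psi(y)}(x-ay).$$
Then $H=\|u-r\|$, and by Lemma 3, $\|u\|^2+\|r\|^2$ is comparable to $d^2$. We show that the angle between $u$ and $r$ stays away from zero.

Fix $\eta,\delta\in(0,1)$. Split $u=u_0+u_1$ and $r=r_0+r_1$, where $u_0=u\mathbf 1_{\{|\varphi|\le\eta\}}$ and $r_0=r\mathbf 1_{\{|\psi|\le\eta\}}$.

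*Step 2: small displacements.* Define
$$\tilde u=\varphi\mathbf 1_{\{|\varphi|\le\eta\}}\frac{y-x}{2b}\sqrt G,\qquad\tilde r=\psi\mathbf 1_{\{|\psi|\le\eta\}}\frac{x-ay}{2ab}\sqrt G .$$
Taylor's formula on each slice gives $\|u_0-\tilde u\|\le C\eta\|u\|$ and $\|r_0-\tilde r\|\le C\eta\|r\|$.

Under $G$, the variables $\xi=x/\sqrt a$ and $\zeta=(y-x)/\sqrt b$ are independent standard normals. So are $y=\sqrt a\,\xi+\sqrt b\,\zeta$ and $\chi=(x-ay)/\sqrt{ab}=\sqrt b\,\xi-\sqrt a\,\zeta$. Let $\mathsf H_k$ be the orthonormal Hermite polynomials. Gaussian integration by parts, first in $\zeta$ and then in $\chi$, gives
$$\mathbb E[\mathsf H_k(\xi)\zeta\,\mathsf H_l(y)\chi]=b\,\mathbb E[\mathsf H_k'(\xi)\mathsf H_l'(y)]-\sqrt a\,\mathbb E[\mathsf H_k(\xi)\mathsf H_l(y)] .$$
This is zero for $k\ne l$. For $k=l$ it equals
$$\rho_k=kb\,a^{(k-1)/2}-a^{(k+1)/2}.$$

The arithmetic–geometric mean inequality gives $kb\,a^{(k-1)/2}\le1-a^k$, so $|\rho_k|<1$. Also $\rho_k\to0$. Thus $\rho_*:=\sup_k|\rho_k|<1$. Hermite expansion gives $|\langle\tilde u,\tilde r\rangle|\le\rho_*\|\tilde u\|\|\tilde r\|$, and hence
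$$|\langle u_0,r_0\rangle|\le(\rho_*+C\eta)\|u\|\|r\| .$$

*Step 3: large displacements.* Let $A=\{|\varphi|>\eta\}$. Then $N_a(A)\le C\|u\|^2/\eta^2\to0$. Far enough along the sequence, Lemma 3 supplies a $\delta$-thin $E\subset A$ with
$$\|u\mathbf 1_{A\setminus E}(x)\|^2\le2\delta N_a(A)\le\frac{C\delta}{\eta^2}\|u\|^2,\qquad\|r\mathbf 1_E(x)\|^2\le C\delta\|r\|^2 .$$
The second bound is part 1 of that lemma, applied for each fixed $y$. The Cauchy–Schwarz inequality on $E$ and on $A\setminus E$ gives
$$\int|u_1r|\le\frac{C\sqrt\delta}{\eta}\|u\|\|r\| .$$
Exchanging the roles of $x$ and $y$ gives the same bound for $\int|ur_1|$.

Combining the last two steps,
$$|\langle u,r\rangle|\le\big(\rho_*+C\eta+C\sqrt\delta/\eta\big)\|u\|\|r\| .$$
Choose $\eta$, and then $\delta$, so that the factor is at most $(1+\rho_*)/2$. Eventually $H^2\ge\frac12(1-\rho_*)(\|u\|^2+\|r\|^2)$, which contradicts $H/d\to0$. ∎

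**Theorem 3.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. Let $X,V$ be independent and symmetric, with $\mathbb E[X\mid Z]=aZ$ and joint density $w(x,v)n_a(x)n_b(v)$. Suppose $w\in C^2$, and that $w-1$ and its derivatives of order at most two are bounded in absolute value by $\varepsilon$. Then*
$$\mathcal L(g,h)\ge\mathcal L_{\rm aff}\quad\text{for every code.}$$
*With $P_T=\sigma_X^2$, the SNR is $\gamma$, and the two best affine codes are the only solutions of Problem 1, up to null sets.*

*Proof.* Matching gives $\sigma_X^2=a(\sigma_X^2+\sigma_V^2)$, so the SNR is $\gamma$. Since $V$ is symmetric, a code and its mirror image have the same cost. We may therefore assume that the code is oriented and that $\mathcal L(g,h)<\infty$.

Put $W_0(x,y)=w(x,y-x)$ and $W(x,y)=W_0(x,y-\varphi(x))$. The true joint density of the source and the channel output is $WQ_g$. Moreover,
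$$2ab\log\frac{Q_g}{R_h}=(x-h(y))^2+ab\,y^2-bx^2-a(y-g(x))^2 .$$
Integrate this against $WQ_g$ and use the pointwise inequality $Q\log(Q/R)\ge Q-R+(\sqrt Q-\sqrt R)^2$. This gives
$$\frac{\mathcal L(g,h)-\mathcal L_{\rm aff}}{2ab}=\int WQ_g\log\frac{Q_g}{R_h}\ge1-\int WR_h+(1-\varepsilon)H^2. \tag{5}$$
We will show that $\int WR_h=1+O(\varepsilon d^2)$.

The density of $(X,Z)$ is $W_0G$. Integration by parts gives
$$\int(\partial_yW_0)\,G\,dy=\int\frac{y-x}{b}W_0G\,dy=0,\qquad\int(\partial_xW_0)\,G\,dx=\int\frac{x-ay}{ab}W_0G\,dx=0. \tag{6}$$
The first integral vanishes because $\mathbb EV=0$, and the second because the pair is matched.

Let $\bar\varphi=\varphi\mathbf 1_{\{|\varphi|\le1\}}$ and $\bar\psi=\psi\mathbf 1_{\{|\psi|\le1\}}$. Taylor's formula for $|\varphi|\le1$, and the bound on $w-1$ otherwise, give
$$W=W_0-\bar\varphi\,\partial_yW_0+O\big(\varepsilon\min(\varphi^2,1)\big).$$
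We integrate these three terms against $R_h=(\sqrt G+r)^2$, recalling that $\|r\|\le Cd$.

For the first term, a change of variable, the same Taylor estimate in $x$, and (6) give
$$\int W_0R_h=\int W_0(x+\psi(y),y)\,G=1+\int\bar\psi\,(\partial_xW_0)G+O(\varepsilon d^2)=1+O(\varepsilon d^2).$$
For the second, (6) allows us to replace $R_h$ by $R_h-G$, so
$$\Big|\int\bar\varphi\,(\partial_yW_0)R_h\Big|\le C\varepsilon\int|\bar\varphi|\big(2|r|\sqrt G+r^2\big)\le C\varepsilon d^2 .$$
For the third, $R_h\le2G+2r^2$ gives $\int\min(\varphi^2,1)R_h\le Cd^2$.

By Lemma 4, the right side of (5) is at least $[(1-\varepsilon)c_0-C\varepsilon]d^2$. For small $\varepsilon$ it is positive unless $d=0$. Finally, $D-D_{\rm aff}\ge\mathcal L-\mathcal L_{\rm aff}$ for every code of power at most $P_T$. ∎

Theorems 2 and 3 together give the central result.

**Theorem 4.** *A source and a noise that are not both Gaussian, and for which affine coding is optimal in Problem 1 at SNR $\gamma$, exist if and only if $\gamma$ is rational.*

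*For $\gamma=p/q$, one may take $X$ and $V$ to be sums of $p$ and $q$ independent variables with density proportional to*
$$(1+\tau\cos x)\,e^{-x^2/2},$$
*for any sufficiently small $\tau>0$, depending on $p$ and $q$.*

*Proof.* Necessity is Theorem 2. For existence, each summand has characteristic function $e^{-\omega^2/2}K(\omega)$, where
$$K(\omega)=\frac{1+\tau e^{-1/2}\cosh\omega}{1+\tau e^{-1/2}} .$$
Since $K$ has complex zeros, neither $X$ nor $V$ is Gaussian. Both are symmetric. Exchangeability of the summands gives $\mathbb E[X\mid Z]=aZ$, with $a=p/(p+q)$.

Write $K(\omega)^p=\sum_{k=0}^p\alpha_k\cosh k\omega$. As $\tau\to0$, we have $\alpha_0\to1$ and $\alpha_k\to0$ for $k\ge1$. By Fourier inversion, the density of $X$ is
$$n_p(x)\sum_{k=0}^p\alpha_k\,e^{k^2/(2p)}\cos(kx/p).$$
The trigonometric factor tends to $1$ uniformly, and its first two derivatives tend to $0$ uniformly. The same holds for $V$. After both variables are divided by $\sqrt{p+q}$, Theorem 3 applies for all small $\tau$. ∎

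**Remark 1.** The conditions in Theorem 2 are not sufficient by themselves. Independent random signs satisfy them at $\gamma=1$, but the encoder $x/2$ permits exact recovery.

**Remark 2.** A delay of one sample removes all non-Gaussian examples. Suppose affine coding were optimal among codes of block length two. Rotating the source block, and undoing the rotation at the decoder, leaves the affine cost unchanged. So $(X_1+X_2)/\sqrt2$ would also be matched to $V$. This gives $\Lambda(t)=2\Lambda(t/\sqrt2)$, and iteration shows that $X$ is Gaussian. Hence no converse bound valid for all block lengths can establish the examples in Theorem 4.

We next let an adversary choose the noise.

**Theorem 5.** *Consider Problem 2.*

1. *Affine coding is minimax if and only if it is optimal in Problem 1 for some noise of variance $N$. Otherwise, a mixture of finitely many codes has worst-case distortion strictly below $D_{\rm aff}$.*
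2. *For a non-Gaussian source there is a positive integer $m$ such that affine coding can be minimax only at $\gamma\in\{m,m/2,m/3,\dots\}$. It is never minimax if that source is asymmetric about its mean, is infinitely divisible, or has $\mathbb Ee^{|X|^r}=\infty$ for some $0<r<2$.*
3. *For every finite set of positive rationals, there is a non-Gaussian source for which affine coding is minimax at each of these SNRs.*

*Proof.* The code $(x,ay)$ costs $b^2P_T+a^2\mathbb EV^2\le D_{\rm aff}$ against every admissible noise. If it is optimal for one noise of variance $N$, that noise holds every mixture to at least $D_{\rm aff}$.

Suppose there is no such noise. The set $\mathcal N$ of laws with second moment at most $N$ is convex and weakly compact. Each $\nu\in\mathcal N$ admits a code of cost below $D_{\rm aff}$. For variance $N$ this is the assumption. For smaller variance, an affine code adapted to $\nu$ suffices.

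By $L^2$ approximation, each decoder can be taken bounded and continuous. Then $v\mapsto\mathbb E(X-h(g(X)+v))^2$ is bounded and continuous, so the cost is weakly continuous in $\nu$. Compactness gives finitely many codes whose costs satisfy $\min_{i\le n}D_i(\nu)<D_{\rm aff}$ for all $\nu\in\mathcal N$.

The compact convex set $\{(D_i(\nu))_{i\le n}:\nu\in\mathcal N\}$ therefore misses the orthant $[D_{\rm aff},\infty)^n$. Strict separation gives probability weights $\lambda_i$ with $\max_\nu\sum_i\lambda_iD_i(\nu)<D_{\rm aff}$. This proves part 1.

Part 2 follows from Theorem 2, with $m$ the multiplicity of a fixed zero of $F_X$. For part 3, write the rationals as $p/q_i$ with a common numerator, and use Theorem 4 with $\tau$ small enough for every $q_i$. ∎

**Remark 3.** The jammer's independence of the source matters. The game in [11] lets the jammer observe $X$. Suppose $X=\Sigma\xi$ is a Gaussian scale mixture, as the Laplace law is. Such a jammer can draw $\Sigma$ from its conditional law given $X$ and send $\Sigma\zeta/\sqrt\gamma$, with $\zeta$ an independent standard normal. Given $\Sigma$, the pair is Gaussian with SNR $\gamma$, and averaging the inequality of Theorem 3 gives $D\ge D_{\rm aff}$. For a Laplace source, this dependent noise enforces $D_{\rm aff}$. The independent noise proposed in [11] does not.

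We finally return to scheduling. A *branch* is an event $\{U=1,S=s\}$ of positive probability.

**Theorem 6.** *Consider one stage of Problem 3, with a source that has a density and a fixed scheduling policy.*

1. *If a piecewise affine pair is optimal, then on each branch where its encoder is nonconstant, the source is bounded and symmetric about its conditional mean, and the branch SNR is rational.*
2. *Suppose the source is unbounded in both directions and the sensor transmits when $|X|>\beta$, with $\beta<\infty$. Then no piecewise affine pair is optimal, for any noise and any $P_T$. Against the jammer of Problem 2, a randomized pair has strictly smaller worst-case cost than the best affine code of power $P_T$ used on each branch.*

*Proof.* Changing the code on one branch without increasing its power cannot lower the cost. Theorem 2 therefore applies to the conditional source on that branch. This source lies on a half-line, so it is not Gaussian, and its symmetry makes it bounded. This proves part 1.

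In part 2 both branches are unbounded. An optimal piecewise affine encoder would thus be constant on each, which is worse than affine coding at power $P_T$. Both conditional sources are asymmetric, so Theorem 5 on each branch gives the last claim. ∎

Part 2 covers the Laplace–gamma model, so Theorem 3 of [4] fails for every value of its parameters. The optimization of the threshold for fixed affine codes in [4] is unaffected. The structure proposed there is, however, exactly optimal for another pair of distributions.

**Theorem 7.** *In Problem 3, let $X_t$ and $V_t$ be uniform on $[-1,1]$, and let $P_T=1/3$. Put*
$$\beta=\min\Big\{1,\frac{\sqrt{8+56c}-1}{7}\Big\}.$$
*The following strategy is optimal among all strategies. If $|X_t|\le\beta$, remain silent and set $\hat X_t=0$. Otherwise use*
$$Y_t=\frac{2|X_t|-1-\beta}{1-\beta},\qquad\hat X_t=S_t\Big(\frac{1+\beta}2+\frac{1-\beta}{4}\tilde Y_t\Big).$$
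*Its cost per stage is $c(1-\beta)+\beta^3/3+(1-\beta)^3/24$.*

*Proof.* Fix any strategy and a time $t$. Condition on $I=(X_{1:t-1},V_{1:t-1})$, so that all decisions depend only on current variables. Let $\pi_I=\mathbb P(U_t=1\mid I)$ and $\pi=\mathbb E\pi_I$. Let $q_{I,s}(y)$ be the conditional density of $\{U_t=1,S_t=s,\tilde Y_t\in dy\}$.

A uniform variable on a set of measure $\ell$ has variance at least $\ell^2/12$. Given silence, the source is uniform on a set of measure $2(1-\pi_I)$. Given $(s,y)$, it is uniform on a set of measure $4q_{I,s}(y)$. The stage cost is therefore at least
$$\mathbb E\Big[c\pi_I+\frac{(1-\pi_I)^3}3+\frac43\sum_s\int q_{I,s}^3\Big]\ge c\pi+\frac{(1-\pi)^3}{3}+\frac{\pi^3}3\int q^3. \tag{7}$$
Here we used Jensen's inequality, and $q$ is the density of $\tilde Y_t$ given $U_t=1$. The last term is absent if $\pi=0$.

We claim that $\int q^3\ge1/8$. Let $q_0(y)=(2-|y|)_+/4$, so that $\int q_0^3=1/8$. The even function $k(z)=\mathbb E\,q_0(z+V_t)^2$ has $k(0)=7/48$ and
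$$k'(z)=\begin{cases}-z/8,&0\le z\le1,\\-(3-z)_+^2/32,&z\ge1.\end{cases}$$
Thus $k(z)\ge7/48-z^2/16$ for all $z$. The power constraint gives
$$\int q_0^2\,q=\mathbb E[k(Y_t)\mid U_t=1]\ge\frac18 .$$
The claim follows from $q^3\ge3q_0^2q-2q_0^3$.

By (7), every stage costs at least $c\pi+(1-\pi)^3/3+\pi^3/24$. This convex function is minimized on $[0,1]$ at $\pi=1-\beta$. The stated strategy meets the power constraint and has distortion $(1-\beta)^2/24$ on each branch, so it attains the minimum. ∎

## V. Conclusions

For finite-variance scalar sources with independent additive noise, an average power constraint and squared error, affine zero-delay coding can be optimal for a non-Gaussian pair exactly at rational SNR. The same restriction governs its minimax optimality against a jammer independent of the source. In scheduling, the results exclude piecewise affine coding under threshold policies for Laplace and Gaussian sources, and give a globally optimal strategy for uniform source and noise at unit SNR.

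Two questions remain. We have not classified all pairs for which affine coding is optimal at a given rational SNR. Also, the radius $\varepsilon$ in Theorem 3 comes from a compactness argument and is not explicit.
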